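\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Exact Boundary for Change Detection in Independent Data under Window-Bounded Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine which changes in distribution can be detected in $n$ observations when an adversary may alter a fraction $\eta<1/2$ of every window of length at least $k_0$. This is the contamination model of Bhatt, Fang and Li. The inliers are independent, with arbitrary laws on a Polish space. The boundary is given by an explicit metric $\dd$ that can be much larger than total variation. A change between known laws $P$ and $Q$ can be located to within $e^{O(k_0)}\log n$ if $\dd(P,Q)>2\eta$. It can be hidden if $\dd(P,Q)<2\eta$ and $k_0\ge C\log\log n$. For unknown laws the boundary is the radius of $\{P,Q\}$ in this metric, and a scan algorithm attains it for multiple changes once the segments have length $e^{Ck_0}\log n$. The constants depend on the laws and on $\eta$. The adversary that hides a change never looks ahead: it turns one i.i.d.\ sequence into another, exactly and online, at any alteration rate above $\dd$ and with bursts of size $O(\log\log n)$. When $k_0$ is proportional to $\log n$ and $2\eta$ lies strictly between total variation and $\dd$, the minimax localization error for known laws grows polynomially in $n$. We bound its exponent on both sides, and find it exactly for a rate-and-burst version of the constraint.
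\end{abstract}

\section{Introduction}
Offline change detection, a subject that goes back to \citet{Pag55}, asks where the law of a recorded time series changes. If some records may have been falsified, the answer depends on how the adversary is constrained. A bound on the total number of outliers is of little use, because all of them could be placed next to one change. \citet{BFL22} therefore bounded the fraction of outliers by $\eta$ in \emph{every} window of length at least $k_0$, where $k_0$ may be as small as a multiple of $\log n$. For inliers with conditional second moments at most $\mathcal M$, they proposed a scan based on the influence functions of \citet{Cat12}, with a threshold of order $\sqrt{\mathcal M\eta}$. They also required the adversary to be weak, in the sense that it does not use the whole dataset to hide the changes.

Two basic questions about this model remain. Which changes can be detected at all? And does the answer depend on whether the adversary sees the future?

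Classical robust statistics suggests an answer to the first question. Two adversaries, each altering a fraction $\eta$ of the data on average, can make $P$ and $Q$ look alike exactly when $\TV(P,Q)\le 2\eta$. A window constraint is more demanding than an average. A long record contains atypical windows, and the adversary has to respect its budget on those as well. It must therefore imitate large deviations along with typical behavior. We compute the exact cost of doing so for independent inliers.

\subsection{Main Results}
The cost is the metric
\begin{equation}\label{eq:d}
\dd(P,Q)=\sup_{A}\ \sup_{\lambda>0}\ \frac1\lambda\left|\log\frac{1+(e^\lambda-1)P(A)}{1+(e^\lambda-1)Q(A)}\right| ,
\end{equation}
where $A$ ranges over Borel sets. Letting $\lambda\downarrow0$ shows that $\dd\ge\TV$. The gap can be large: a uniform law and any nonzero shift of it are at distance $\dd=1$. In the following summary $\eta<1/2$, and constants depend on the laws and on $\eta$.
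\begin{enumerate}
\item \textbf{The boundary} (Theorem~\ref{thm:boundary}). If $P,Q$ are known and $\dd(P,Q)>2\eta$, the change can be located to within $e^{Ck_0}\log n$, even against an adversary who sees all the data. If $\dd(P,Q)<2\eta$ and $k_0\ge C\log\log n$, an adversary who sees only the past and present makes all locations indistinguishable. So foresight does not move the boundary.

\item \textbf{Unknown laws and multiple changes} (Theorems~\ref{thm:scan} and~\ref{thm:boundary}). Here $\dd$ is replaced by
\[
\rad(P,Q)=\inf_R\max\{\dd(P,R),\dd(Q,R)\},
\]
where $R$ ranges over probability measures. A scan algorithm attains this boundary when the segments have length at least $e^{Ck_0}\log n$.

\item \textbf{A causal coupling} (Theorem~\ref{thm:hard}). For every $s>\dd(P,Q)$, an i.i.d.\ $P$ sequence can be changed online into an exactly i.i.d.\ $Q$ sequence. With high probability, every interval $I$ contains at most $s|I|+O(\log\log n)$ alterations. No rate below $\dd$ is possible, even offline.

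\item \textbf{Three phases} (Theorem~\ref{thm:phases}). Let $P,Q$ be known and $k_0=\lceil c\log n\rceil$. The minimax localization error is logarithmic in $n$ if $2\eta<\TV$, polynomial if $\TV<2\eta<\dd$, and linear if $2\eta>\dd$. In the middle phase we bound the exponent on both sides; it is below one for small $c$. For the related constraint of at most $\eta|I|+c\log n$ outliers in each interval, we find the exponent exactly.
\end{enumerate}

\subsection{Related Literature}
The theory of testing under average contamination is due to \citet{Hub65} and \citet{HS73}. For changes in mean under dynamic Huber contamination, \citet{LY21} found the order of the offline detection boundary, and \citet{TCLY26} studied online detection delays. Their impossibility results use independent corruptions. Such corruptions obey a window constraint only when $k_0$ is a sufficiently large multiple of $\log n$. \citet{DJLSZ25} study channel coding against sliding-window jammers for windows of length $\omega(\log n)$, and leave shorter windows aside. Three other lines of work are close to our arguments.
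\begin{itemize}
\item That windows of logarithmic length reveal large deviation rates is the law of \citet{ER70}. Our upper bounds exploit this fact.
\item \citet{Yu19} computed the exponential rate at which the best coupling of two product measures exceeds a given cost. On a finite alphabet with Hamming cost, this is the single-block, non-causal version of our coupling problem, and his rate is the counterpart of $r_+$ below. We need to control all windows at once, on general spaces, with a causal rule.
\item \citet{PST20} and \citet{MPST24} show that adding a suitable independent variable can turn inequalities between means, or between cumulant generating functions, into stochastic dominance. We borrow the idea of such a ``catalyst''. Ours records the adversary's debt, and is reused at every step while staying independent of the output.
\end{itemize}

\section{Estimation under Contamination}
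The inliers $X_1,\dots,X_n$ are independent and take values in a Polish space $\cX$. We write $[n]=\{1,\dots,n\}$, $Pf=\int f\,dP$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The set of measurable functions $\cX\to[0,1]$ is denoted by $\cF$. We drop the arguments $(P,Q)$ when they are clear.

\subsection{Contamination Model}
We observe $\widetilde X_1,\dots,\widetilde X_n$. For an interval $I\subseteq[n]$, let $N(I)=\#\{t\in I:\widetilde X_t\ne X_t\}$. Fix $\eta\in(0,1/2)$. The window constraint of \citet{BFL22} is
\begin{equation}\tag{W}\label{W}
N(I)\le\eta|I|\qquad\text{for all intervals with }|I|\ge k_0 .
\end{equation}
We also consider the rate-and-burst constraint, familiar from queueing theory \citep{Cru91}:
\begin{equation}\tag{B}\label{B}
N(I)\le\eta|I|+h\qquad\text{for all intervals}.
\end{equation}
An \emph{adversary} is a randomized map from inliers to observations that satisfies the constraint almost surely. It may depend on the laws and on the change points. It is \emph{causal} if $\widetilde X_t$ is a function of $X_1,\dots,X_t$ and of randomness independent of the inliers. The statistician knows $\eta$ and $k_0$, or $\eta$ and $h$.

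\subsection{Estimation with Exponential Means}
For bounded $f$, $p\in[0,1]$ and $\lambda\neq0$, put
\[
\Psi_\lambda(P,f)=\frac1\lambda\log Pe^{\lambda f},\qquad
\psi_\lambda(p)=\frac1\lambda\log\big(1+(e^\lambda-1)p\big).
\]
Set $\Psi_0(P,f)=Pf$ and $\psi_0(p)=p$. Each $\psi_\lambda$ is an increasing bijection of $[0,1]$, and
\begin{equation}\label{eq:sym}
\psi_{-\lambda}(1-p)=1-\psi_\lambda(p).
\end{equation}
Hence $\dd(P,Q)=\sup_A\sup_{\lambda\in\RR}|\psi_\lambda(P(A))-\psi_\lambda(Q(A))|$. In particular $\dd$ is a metric, $\TV\le\dd\le1$, and $\dd/2\le\rad\le\dd$.

Split an interval $I$ of length $mk_0$ into $m$ consecutive blocks of length $k_0$. Let $\widetilde Z_j$ be the fraction of observations in block $j$ that lie in $A$. Define
\[
\widehat\psi_\lambda(I,A)=\frac1{\lambda k_0}\log\Big(\frac1m\sum_{j=1}^m e^{\lambda k_0\widetilde Z_j}\Big),
\]
with the average of the $\widetilde Z_j$ at $\lambda=0$. For large $\lambda$ this estimator is driven by the most extreme blocks. Nevertheless, its contamination bias is at most $\eta$ for every $\lambda$.

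\begin{theorem}\label{thm:est}
Assume \eqref{W}, and let the inliers in $I$ be i.i.d.\ with law $P$. Let $\Lambda\ge0$, $\epsilon>0$, $\delta\in(0,1)$ and $m\ge e^{2\Lambda k_0}\log(2/\delta)/(2\epsilon^2)$. For each Borel set $A$, with probability at least $1-\delta$,
\[
\sup_{|\lambda|\le\Lambda}\big|\widehat\psi_\lambda(I,A)-\psi_\lambda(P(A))\big|\le\eta+\epsilon .
\]
\end{theorem}

\subsection{Concealment with Causal Couplings}
A \emph{causal coupling} from $P$ to $Q$ consists of an i.i.d.\ $P$ sequence $(X_t)$ and an i.i.d.\ $Q$ sequence $(Y_t)$ such that $Y_t$ is a function of $X_1,\dots,X_t$ and of randomness independent of $(X_t)$. For a coupling, write $M(I)=\#\{t\in I:X_t\ne Y_t\}$.

\begin{theorem}\label{thm:hard}
Let $\dd(P,Q)<s\le1$, and choose $\gamma\in(0,1]$ with $e^{6\gamma}\dd(P,Q)\le s$. There are a causal coupling from $P$ to $Q$ and random variables $D_0,D_1,\dots$ such that, for all $y\ge0$,
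\[
\one\{X_t\ne Y_t\}\le s+D_t-D_{t-1},\qquad \PP(|D_t|>y)\le2e^{-\sinh(\gamma y)} .
\]
Consequently, with probability at least $1-\delta$, every interval $I\subseteq[n]$ satisfies
\begin{equation}\label{eq:loglog}
M(I)\le s|I|+\frac2\gamma\,\mathrm{arsinh}\Big(\log\frac{2(n+1)}\delta\Big).
\end{equation}
\end{theorem}

The rate is optimal among all couplings. Suppose that $M(I)\le s|I|+o(\log n)$ for all $I\subseteq[n]$, with probability tending to one. Choose $k_0=o(\log n)$ much larger than the remainder, and fix $\lambda$ and $A$. The values of $\widehat\psi_\lambda$ on the first $\lfloor n/k_0\rfloor$ blocks of $X$ and of $Y$ differ by at most $s+o(1)$. By Theorem~\ref{thm:est} without contamination, they converge to $\psi_\lambda(P(A))$ and $\psi_\lambda(Q(A))$. Hence $s\ge\dd$.

Bursts of order $\log n$ do permit smaller rates. To describe the trade-off, define for $r\ge0$ and $\beta>0$
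\begin{gather*}
L_P(f,r)=\inf_{\lambda>0}\{\Psi_\lambda(P,f)+r/\lambda\},\\
\Gamma(r)=\sup_{0\le r'\le r}\ \sup_{f\in\cF}|L_P(f,r')-L_Q(f,r')|,\qquad
\dd_\beta=\sup_{r\ge0}\{\Gamma(r)-r/\beta\}.
\end{gather*}
By Cram\'er's theorem, $L_P(f,r)$ is the highest level that an average of $k$ values of $f$ reaches with probability at least $e^{-rk-o(k)}$. The function $\Gamma$ rises from $\TV$ to $\dd$; see Lemma~\ref{lem:gamma}.

\begin{theorem}\label{thm:soft}
Let $0<b<\beta<\infty$ and $s>\dd_\beta$. There are a causal coupling from $P$ to $Q$ and a constant $C$ such that $\EE e^{b(M(I)-s|I|)}\le C$ for every finite interval $I$.
\end{theorem}

\section{Offline Change Detection}

\subsection{The Proposed Algorithm}
We keep the two-window scan used by \citet{NZ12}, \citet{LY21} and \citet{BFL22}, but compare confidence intervals instead of point estimates. Fix a finite family $\cA$ of Borel sets, a finite set $\cL\subset[-\Lambda,\Lambda]$ and $\epsilon>0$. For a window $I$ of length $w=mk_0$, let
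\[
\mathcal C(I,A)=\big\{p\in[0,1]:\ |\psi_\lambda(p)-\widehat\psi_\lambda(I,A)|\le\eta+\epsilon\ \text{ for all }\lambda\in\cL\big\}.
\]
This is an interval, possibly empty, with explicit endpoints.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} the observations, $\eta$, $k_0$, $\cA$, $\cL$, $\epsilon$, and $w=mk_0$
\FOR{$j=w,\dots,n-w$}
\STATE flag $j$ if $\mathcal C((j-w,j],A)\cap\mathcal C((j,j+w],A)=\emptyset$ for some $A\in\cA$
\ENDFOR
\STATE \textbf{Output:} the flagged $j$ for which no point of $(j-2w,j)$ is flagged
\end{algorithmic}
\caption{Scan with exponential means}\label{alg}
\end{algorithm}

With running sums along each residue class modulo $k_0$, the algorithm uses $O(n|\cA||\cL|)$ real operations.

\subsection{The Analysis}
Let $\rho_\cL(p,q)=\sup_{\lambda\in\cL}|\psi_\lambda(p)-\psi_\lambda(q)|$. The size of a change, as seen by the algorithm, is
\[
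\rad_{\cA,\cL}(P,Q)=\max_{A\in\cA}\ \min_{x\in[0,1]}\ \max\{\rho_\cL(P(A),x),\ \rho_\cL(Q(A),x)\}.
\]
Let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$, where $K\ge0$. We assume the following.
\begin{itemize}
\item[\textbf{A1.}] The inliers in $(\tau_k,\tau_{k+1}]$ have a common, unknown law $P_k$.
\item[\textbf{A2.}] Every segment has length at least $4w$.
\item[\textbf{A3.}] $\rad_{\cA,\cL}(P_{k-1},P_k)>2\eta+2\epsilon$ for $1\le k\le K$.
\end{itemize}

\begin{theorem}\label{thm:scan}
Assume \eqref{W} and \textbf{A1}--\textbf{A3}, with $m\ge e^{2\Lambda k_0}\log(2n|\cA|/\delta)/(2\epsilon^2)$. For every adversary, the output $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$ of Algorithm~\ref{alg} satisfies
\[
\PP\big(\widehat K=K\ \text{ and }\ |\widehat\tau_k-\tau_k|<w\text{ for all }k\big)\ge1-\delta .
\]
\end{theorem}

For $K=0$, this bounds the probability of a false alarm uniformly over all laws.

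Now fix finite families $\cA_j$ that increase to an algebra generating the Borel sets, and finite sets $\cL_j$ that increase to a dense subset of $\RR$. The scan \emph{at level $j$} uses $\cA_j$, $\cL_j$, $\epsilon=1/j$, $\delta=1/n$ and the smallest permitted $m$. It does not depend on the laws, and its window satisfies $w\le e^{C_jk_0}\log n$.

In the \emph{single-change model}, $X_1,\dots,X_\tau$ have law $P$ and the remaining inliers have law $Q$, for some $\tau\in\{0,\dots,n\}$.

\begin{theorem}[Detection boundary]\label{thm:boundary}
Consider the single-change model under \eqref{W}, with $n\ge16$. There is a constant $C=C(P,Q,\eta)$ for which the following hold.
\begin{itemize}
\item[(a)] If $\dd(P,Q)>2\eta$, an estimator that knows $P,Q$ satisfies $|\widehat\tau-\tau|\le e^{Ck_0}\log n$ with probability at least $1-1/n$, for every $\tau$ and every adversary.
\item[(b)] If $\dd(P,Q)<2\eta$ and $k_0\ge C\log\log n$, there is a single law $\Pi$ on $\cX^n$ such that, for every $\tau$, a causal adversary brings the law of the observations within total variation $1/n$ of $\Pi$.
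\item[(c)] If $\rad(P,Q)>2\eta$, then the pair $(P,Q)$ satisfies \textbf{A3} at all sufficiently large levels. At each such level, Theorem~\ref{thm:scan} applies once both segments have length at least $4w$.
\item[(d)] If $\rad(P,Q)<2\eta$ and $k_0\ge C\log\log n$, there is a law $R$ with the following property. For every $\tau$, there are causal adversaries for the single-change model and for i.i.d.\ $R$ inliers whose output laws are within total variation $2/n$.
\end{itemize}
Parts (b) and (d) also hold under \eqref{B} when $h\ge C\log\log n$.
\end{theorem}

If $k_0=o(\log n)$, the level can grow so slowly that $w=n^{o(1)}$. One procedure is then consistent for every fixed finite list of laws with $\rad(P_{k-1},P_k)>2\eta$, provided the segment lengths are at least a fixed positive power of $n$.

The last theorem shows that an exponential dependence on $k_0$ is necessary beyond the total variation threshold. In the single-change model with known laws, let $w^*$ be the least integer $w$ for which some estimator has $\PP(|\widehat\tau-\tau|\le w)\ge2/3$ for all $\tau$ and all adversaries. Let $\overline\Gamma$ be the least concave majorant of $\Gamma$ on $[0,\infty)$, and put
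\[
r_-=\inf\{r:\overline\Gamma(r)>2\eta\},\qquad
r_+=\inf\{r:\Gamma(r)>2\eta\},\qquad
\beta^*=\inf_{r:\,\Gamma(r)>2\eta}\frac r{\Gamma(r)-2\eta}.
\]

\begin{theorem}[Three phases]\label{thm:phases}
Fix $P,Q,\eta$ and $c>0$. Assume \eqref{W} with $k_0=\lceil c\log n\rceil$, or \eqref{B} with $h=c\log n$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $2\eta<\TV$, then $w^*=\Theta(\log n)$.
\item[(ii)] If $\TV<2\eta<\dd$, then $r_-,r_+,\beta^*\in(0,\infty)$, and
\begin{align*}
&w^*=n^{\min\{1,\,2c\beta^*\}+o(1)}&&\text{under \eqref{B}},\\
&n^{\min\{1,\,cr_-\}-o(1)}\le w^*\le n^{\min\{1,\,cr_+\}+o(1)}&&\text{under \eqref{W}}.
\end{align*}
\item[(iii)] If $2\eta>\dd$, then $w^*\ge n/2$ for large $n$.
\end{itemize}
\end{theorem}

The bounds under \eqref{W} coincide when $\Gamma$ is concave. The lower bounds in (i) and (iii) use only causal adversaries. Those in (ii) use one adversary that looks ahead.

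\section{Proofs of Main Results}
The main work is in the two couplings. The adversary carries a hidden debt $D_t$, to which every alteration is charged. We arrange that $D_t$ has a fixed law and is independent of all outputs so far. Stationarity then bounds the number of alterations in every window, and independence makes the outputs exactly i.i.d. The whole construction reduces to an inequality about a single observation.

\subsection{Proof of Theorem~\ref{thm:est}}
Let $Z_j$ be the block frequencies of the inliers, so that $|\widetilde Z_j-Z_j|\le\eta$. The estimator is increasing in each frequency and commutes with a common shift. It therefore differs from its uncontaminated version by at most $\eta$.

Let $\lambda\ne0$ and $\kappa=\lambda k_0$. The $Z_j$ are i.i.d., and $\kappa^{-1}\log\EE e^{\kappa Z_1}=\psi_\lambda(P(A))$. Put $\epsilon_1=\epsilon e^{-\Lambda k_0}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas90}, their empirical and true distribution functions are uniformly within $\epsilon_1$, except with probability $2e^{-2m\epsilon_1^2}\le\delta$. On this event, integration by parts shows that the empirical and true means of $e^{\kappa Z}$ differ by at most $\epsilon_1|e^\kappa-1|$. Both are at least $\min\{1,e^\kappa\}$. Their logarithms thus differ by at most
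\[
\epsilon_1(e^{|\kappa|}-1)\le\epsilon_1|\kappa|e^{|\kappa|}\le\epsilon|\kappa| .
\]
Divide by $|\kappa|$. The case $\lambda=0$ follows by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
The first lemma passes from sets to functions.

\begin{lemma}\label{lem:ratio}
If $u$ is measurable and $0<\inf u\le\sup u<\infty$, then $Pu\le(\sup u/\inf u)^{\dd}\,Qu$. The same holds with $P$ and $Q$ exchanged. In particular, $|\Psi_\lambda(P,f)-\Psi_\lambda(Q,f)|\le\dd$ for all $f\in\cF$ and $\lambda\in\RR$.
\end{lemma}
\begin{proof}
Normalize so that $\inf u=1$ and $\sup u=e^\lambda$. Write $u=1+(e^\lambda-1)v$ with $v\in\cF$. By \eqref{eq:d},
\[
Pu=\int_0^1\big[1+(e^\lambda-1)P(v>t)\big]dt\le e^{\lambda\dd}\int_0^1\big[1+(e^\lambda-1)Q(v>t)\big]dt=e^{\lambda\dd}Qu .\qedhere
\]
\end{proof}

We use the following form of the theorem of \citet{Str65}. Let $\mu,\nu$ be probability measures on Polish spaces, and let $\Omega$ be a closed relation between the spaces. A coupling concentrated on $\Omega$ exists if $\mu(E)\le\nu(\Omega(E))$ for every compact $E$. Here $\Omega(E)$ is the set of points related to some point of $E$.

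\begin{lemma}\label{lem:step}
Let $F$ be a continuous distribution function and $\bar F=1-F$. Let $D\sim F$ and $X\sim P$ be independent, and let a real variable $S$ be drawn from a given kernel at $(D,X)$. Suppose that
\begin{equation}\label{eq:step}
\PP\big(D-S\ge y-f(X)\big)\le Q\bar F(y-f)\qquad\text{for all }y\in\RR,\ f\in\cF .
\end{equation}
Then there are a causal coupling from $P$ to $Q$ and variables $D_0,D_1,\dots$, each with law $F$, such that
\[
\one\{X_t\ne Y_t\}\le S_t+D_t-D_{t-1}.
\]
Here $X_t$ is independent of everything drawn before time $t$, and $S_t$ is drawn from the given kernel at $(D_{t-1},X_t)$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $(D-S,X)$ and let $\nu=F\otimes Q$. Relate $(u,x)$ to $(v,z)$ if $v\ge u+\one\{x\ne z\}$. This relation $\Omega$ is closed, because $\one\{x\ne z\}$ is lower semicontinuous.

Let $E$ be compact and nonempty, and let $a_0$ be the least first coordinate of a point of $E$. Put
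\[
a(x)=\min\big\{a_0+1,\ \inf\{u:(u,x)\in E\}\big\},\qquad \inf\emptyset=\infty .
\]
The function $a$ is lower semicontinuous and takes values in $[a_0,a_0+1]$. Moreover,
\[
E\subseteq\{(u,x):u\ge a(x)\},\qquad \Omega(E)=\{(v,z):v\ge a(z)\}.
\]
So \eqref{eq:step} gives $\mu(E)\le\nu(\Omega(E))$. By Strassen's theorem there is a kernel $T$ that carries $\mu$ to $\nu$ and respects $\Omega$ almost surely.

Draw $D_0\sim F$ independently of $(X_t)$. At time $t$, draw $S_t$, and then draw $(D_t,Y_t)$ from $T$ at $(D_{t-1}-S_t,X_t)$, using fresh randomness for both. Suppose that $(Y_1,\dots,Y_{t-1},D_{t-1})$ has law $Q^{t-1}\otimes F$. Then $(D_{t-1}-S_t,X_t)$ has law $\mu$ and is independent of $Y_1,\dots,Y_{t-1}$. Hence $(Y_1,\dots,Y_t,D_t)$ has law $Q^t\otimes F$. The lemma follows by induction.
\end{proof}

To prove the theorem, take $S=s$ and
\[
F(y)=\frac1{1+e^{-\sinh(\gamma y)}} .
\]
This law is symmetric and has the stated tails. Its hazard rate is $H(y)=F'(y)/\bar F(y)=\gamma\cosh(\gamma y)F(y)$, so
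\[
(\log H)'(y)=\gamma\tanh(\gamma y)+\gamma\cosh(\gamma y)\bar F(y).
\]
For $y\ge0$ we have $\cosh(\gamma y)\le1+\sinh(\gamma y)\le e^{\sinh(\gamma y)}$, so the second term is at most $\gamma$. For $-1\le y\le0$ it is at most $\gamma\cosh1<2\gamma$. Thus $|(\log H)'|\le3\gamma$ on $[-1,\infty)$. On any subinterval of length two, the maximum and minimum of $H$ therefore satisfy
\begin{equation}\label{eq:haz}
\dd\, H_{\max}\le \dd\, e^{6\gamma}H_{\min}\le sH_{\min}.
\end{equation}

After a shift, \eqref{eq:step} says that $P\bar F(a)\le Q\bar F(a-s)$ for every $y$ and every measurable $a:\cX\to[y,y+1]$.

Suppose that $y\ge0$, and use \eqref{eq:haz} on $[y-1,y+1]$. Since $\bar F(y)/\bar F(y+1)\le e^{H_{\max}}$, Lemma~\ref{lem:ratio} gives
\[
P\bar F(a)\le e^{\dd H_{\max}}Q\bar F(a)\le e^{sH_{\min}}Q\bar F(a)\le Q\bar F(a-s).
\]
Suppose that $y<0$. By symmetry $(\log F)'(u)=H(-u)$. Using \eqref{eq:haz} on $[-y-1,-y+1]$, and Lemma~\ref{lem:ratio} in the other direction, we get
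\[
QF(a-s)\le e^{-sH_{\min}}QF(a)\le e^{-sH_{\min}+\dd H_{\max}}PF(a)\le PF(a).
\]
Subtracting from one gives the required inequality.

Lemma~\ref{lem:step} now provides the coupling. Summing over $I$ gives $M(I)\le s|I|+2\max_{0\le t\le n}|D_t|$, and a union bound gives \eqref{eq:loglog}. \qed

\subsection{Proof of Theorem~\ref{thm:soft}}
\begin{lemma}\label{lem:gamma}
We have $\Gamma(0)=\TV$, $\Gamma(r)\le\TV+\sqrt{r/2}$ and $\sup_r\Gamma(r)=\dd$. Further, let $\lambda>-\beta$, $\lambda\ne0$, and $\lambda'=\lambda\beta/(\lambda+\beta)$. Then
\begin{equation}\label{eq:two}
\Psi_{\lambda'}(P,f)\le\Psi_\lambda(Q,f)+\dd_\beta\qquad\text{for all }f\in\cF .
\end{equation}
\end{lemma}
\begin{proof}
Jensen's inequality and Hoeffding's lemma give $Pf\le\Psi_\lambda(P,f)\le Pf+\lambda/8$ for $\lambda>0$. Hence $Pf\le L_P(f,r)\le Pf+\sqrt{r/2}$, which proves the first two claims.

The map $\alpha\mapsto\alpha\log Pe^{f/\alpha}$ is smooth, convex and nonincreasing on $(0,\infty)$. Taking $-r$ to be its derivative at $1/\lambda$ shows that
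\begin{equation}\label{eq:leg}
\Psi_\lambda(P,f)=\max_{r\ge0}\{L_P(f,r)-r/\lambda\},\qquad\lambda>0 .
\end{equation}
Lemma~\ref{lem:ratio} gives $\sup\Gamma\le\dd$, and \eqref{eq:leg} gives $\dd\le\sup\Gamma$.

If $\lambda>0$, then $1/\lambda'=1/\lambda+1/\beta$. Inserting $L_P(f,r)\le L_Q(f,r)+\dd_\beta+r/\beta$ into \eqref{eq:leg} proves \eqref{eq:two}. If $-\beta<\lambda<0$, then $1/|\lambda|=1/|\lambda'|+1/\beta$. The case just proved, with $P$ and $Q$ exchanged, gives
\[
\Psi_{|\lambda|}(Q,1-f)\le\Psi_{|\lambda'|}(P,1-f)+\dd_\beta .
\]
This is \eqref{eq:two}, because $\Psi_{-\lambda}(\cdot,1-f)=1-\Psi_\lambda(\cdot,f)$.
\end{proof}

We may assume that $\varepsilon=s-\dd_\beta\le1$. Choose $b<b_1<b_2<\beta$, and define $b_3$ by $1/b_1+1/b_3=1/b$. Put
\[
J=[-b_2,2b_3],\qquad B=1+\max_{\lambda\in J}\frac{|\lambda|}{\lambda+\beta},\qquad e_\lambda(v)=\int_0^ve^{\lambda u}du .
\]
We apply Lemma~\ref{lem:step} with a random $S$ that depends on the current inlier and on the debt.

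\medskip\noindent\emph{Step 1: a fixed $\lambda$.} We claim that for each nonzero $\lambda\in J$ there is a measurable $g_\lambda:\cX\to[-B,B]$ with
\begin{equation}\label{eq:allow}
Pe^{\beta g_\lambda}\le e^{\beta\dd_\beta},\qquad
Pe_\lambda(f-g_\lambda)\le Qe_\lambda(f)\quad\text{for all }f\in\cF .
\end{equation}
For a single $f$, take
\[
g=\dd_\beta+\frac\lambda{\lambda+\beta}\big(f-\Psi_{\lambda'}(P,f)\big).
\]
Then $|g|\le B$ and $Pe^{\beta g}=e^{\beta\dd_\beta}$. Direct substitution and \eqref{eq:two} give
\[
\Psi_\lambda(P,f-g)=\Psi_{\lambda'}(P,f)-\dd_\beta\le\Psi_\lambda(Q,f).
\]
Applying the increasing function $e_\lambda$ yields $Pe_\lambda(f-g)\le Qe_\lambda(f)$.

To obtain one $g$ for all $f$, write $W=e^{\beta g}$ and $u=e^{\lambda f}$. Then
\[
Pe_\lambda(f-g)-Qe_\lambda(f)=\lambda^{-1}\big[P(uW^{-\lambda/\beta})-Qu\big]=:G(W,u).
\]
The constraints $e^{-\beta B}\le W\le e^{\beta B}$ and $PW\le e^{\beta\dd_\beta}$ define a convex, weakly compact subset of $L^2(P)$. The functions $u$ form a convex set, and $G$ is affine in $u$. Since $\lambda>-\beta$, $G$ is convex in $W$. It is also norm continuous in $W$, hence weakly lower semicontinuous. Under these conditions the minimax theorem of \citet{Fan53} gives $\min_W\sup_uG=\sup_u\min_WG$. The right side is at most zero, which proves \eqref{eq:allow}.

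\medskip\noindent\emph{Step 2: letting $\lambda$ vary with the debt.} Let $\kappa=\varepsilon\exp\{-(B+1)\max_J|\lambda|\}$. By \eqref{eq:allow},
\[
Pe_\lambda(f-g_\lambda-\varepsilon)\le Qe_\lambda(f)-\kappa .
\]
Choose a finite grid of nonzero points $\lambda_j\in J$ that includes the endpoints of $J$. Let $\omega_j$ be the piecewise linear hat functions of the grid, so that $\sum_j\omega_j=1$ on $J$. The function $e_\lambda(v)$ is uniformly continuous on $J\times[-B-1,B+1]$. So, for a fine enough grid,
\begin{equation}\label{eq:grid}
\sum_j\omega_j(\lambda)\,Pe_\lambda(f-g_{\lambda_j}-\varepsilon)\le Qe_\lambda(f)-\kappa/2\qquad\text{for all }\lambda\in J,\ f\in\cF .
\end{equation}
Fix such a grid. For $\gamma>0$, let $\ell(y)$ be the point of $J$ nearest to $\gamma y$. Let $F$ have density $\varphi(y)\propto\exp(-\int_0^y\ell)$. Given $D$, draw $j$ with probability $\omega_j(\ell(D))$, independently of $X$, and set $S=g_{\lambda_j}(X)+\varepsilon$.

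Subtract $\bar F(y)$ from both sides of \eqref{eq:step} and divide by $\varphi(y)$. With oriented integrals, the inequality becomes
\[
\sum_jP\int_0^{f-g_{\lambda_j}-\varepsilon}\omega_j(\ell(y-u))\frac{\varphi(y-u)}{\varphi(y)}\,du\ \le\ Q\int_0^f\frac{\varphi(y-u)}{\varphi(y)}\,du .
\]
Put $\lambda=\ell(y)$. Since $\ell$ is $\gamma$-Lipschitz, uniformly in $y\in\RR$ and $|u|\le B+1$ we have
\[
\frac{\varphi(y-u)}{\varphi(y)}=e^{\lambda u}+O(\gamma),\qquad\omega_j(\ell(y-u))=\omega_j(\lambda)+O(\gamma).
\]
By \eqref{eq:grid}, the left side minus the right side is at most $-\kappa/2+O(\gamma)$, uniformly in $y$ and $f$. So \eqref{eq:step} holds for small $\gamma$.

\medskip\noindent\emph{Step 3: summation.} Take the coupling of Lemma~\ref{lem:step}. By \eqref{eq:allow}, the conditional mean of $e^{\beta(S_t-s)}$ given the past is at most one. By Jensen's inequality the same holds with $b_1$ in place of $\beta$. For $I=(i,k]$,
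\[
M(I)-s|I|\le V+D_k,\qquad V=\sum_{t\in I}(S_t-s)-D_i ,
\]
and successive conditioning gives $\EE e^{b_1V}\le\EE e^{-b_1D_0}$. By H\"older's inequality,
\[
\EE e^{b(M(I)-s|I|)}\le\big(\EE e^{-b_1D_0}\big)^{b/b_1}\big(\EE e^{b_3D_0}\big)^{b/b_3}.
\]
This is finite, because $\varphi$ decays at exponential rate $b_2>b_1$ on the left and $2b_3$ on the right. \qed

\subsection{Proof of Theorem~\ref{thm:scan}}
Apply Theorem~\ref{thm:est} to every $A\in\cA$ and every window $I$ of length $w$ that lies inside one segment. With probability at least $1-\delta$, for all such $A$ and $I$,
\[
P_k(A)\in\mathcal C(I,A)\subseteq\{x:\rho_\cL(P_k(A),x)\le2\eta+2\epsilon\},
\]
where $P_k$ is the law of that segment. By the first relation, every flagged point is at distance less than $w$ from a change. By the second relation and \textbf{A3}, every change point is flagged. So the flagged points form $K$ nonempty groups, each of diameter less than $2w$. By \textbf{A2}, different groups are more than $2w$ apart. The algorithm returns exactly the first point of each group. \qed

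\subsection{Proof of Theorem~\ref{thm:boundary}}
We use two reductions here and in the next proof.

\emph{From labels to locations.} Suppose a rule labels windows of length $w$ by $P$ or $Q$. Suppose it errs on a homogeneous window with probability at most $n^{-2}$, for every adversary. Apply it to the disjoint windows $(0,w],(w,2w],\dots$ inside $[n]$, and let $\widehat\tau$ be $w$ times the number of labels $P$. At most one window is not homogeneous. Hence $|\widehat\tau-\tau|\le w$ with probability at least $1-1/n$.

\emph{From high probability to a sure constraint.} Suppose a strategy violates \eqref{W} or \eqref{B} with probability at most $\delta$. Modify it to skip any alteration that, together with those already made, would violate the constraint. Subsets of admissible sets of times are admissible, so nothing is skipped when the original strategy is admissible. The modification is an adversary, preserves causality, and changes the output law by at most $\delta$ in total variation.

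\medskip\noindent\textbf{Part (a).} Choose $A$, $\lambda$ and $\epsilon>0$ with $|\psi_\lambda(P(A))-\psi_\lambda(Q(A))|>2\eta+2\epsilon$. Label a window according to which of these two values is closer to $\widehat\psi_\lambda$. Apply Theorem~\ref{thm:est} with $\delta=n^{-2}$.

\medskip\noindent\textbf{Part (b).} Fix $s$ with $\dd<s<2\eta$. At the odd times $t\le\tau$, convert $P$ to $Q$ by Theorem~\ref{thm:hard}. At the even times $t>\tau$, convert $Q$ to $P$ by a second, independent coupling. Leave the other observations alone. The output is independent, with law $Q$ at odd times and $P$ at even times. Its law $\Pi$ does not depend on $\tau$.

An interval $I$ contains at most $|I|/2+1$ times at which a coupling runs. Apply \eqref{eq:loglog} to both couplings with $\delta=1/(2n)$. With probability at least $1-1/n$,
\[
N(I)\le\frac s2|I|+C'\log\log n\qquad\text{for all }I .
\]
Since $s/2<\eta$, this implies \eqref{W} for $k_0\ge C\log\log n$, and \eqref{B} for $h\ge C\log\log n$. The second reduction finishes the proof.

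\medskip\noindent\textbf{Part (d).} Choose $R$ and $s$ with $\max\{\dd(P,R),\dd(Q,R)\}<s<2\eta$. In the single-change model, convert the inliers at odd times to $R$. For i.i.d.\ $R$ inliers, convert those at even times to $P$ up to time $\tau$ and to $Q$ afterwards. The two outputs have the same law. Each strategy uses two couplings and satisfies the bound in part (b).

\medskip\noindent\textbf{Part (c).} It suffices to prove the next lemma, which says that the radius can be read off from single sets. We use the sandwich theorem of \citet{Fra82}: on a finite algebra of sets, if a supermodular function lies below a submodular function and both vanish at $\emptyset$, then an additive function lies between them.

\begin{lemma}
As $j\to\infty$, $\rad_{\cA_j,\cL_j}(P,Q)$ increases to $\rad(P,Q)$.
\end{lemma}
\begin{proof}
The sequence is nondecreasing. Taking $x=R(A)$ shows that its limit $s$ is at most $\rad(P,Q)$. For the reverse inequality we may assume $s<1$.

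Every Borel set can be approximated in $(P+Q)$-measure by sets of the generating algebra. Each $\rho_{\cL_j}$ is continuous, and $\psi_\lambda$ is continuous in $\lambda$. By compactness of $[0,1]$, every Borel set $A$ therefore has an $x_A\in[0,1]$ with
\begin{equation}\label{eq:mid}
\rho_\RR(P(A),x_A)\le s,\qquad\rho_\RR(Q(A),x_A)\le s .
\end{equation}
For $\lambda\ne0$, the inequality $\psi_\lambda(x)\le\psi_\lambda(p)+s$ is equivalent to $x\le(e^{\lambda s}-1)/(e^\lambda-1)+e^{\lambda s}p$. So, for $x\in[0,1]$, it holds for all $\lambda$ exactly when
\[
x\le u(p):=\min\Big\{1,\ \inf_{\lambda\ne0}\Big(\frac{e^{\lambda s}-1}{e^\lambda-1}+e^{\lambda s}p\Big)\Big\}.
\]
The function $u$ is concave, and $p\le u(p)\le1$. Since $s<1$, taking $\lambda$ large shows that $u(0)=0$ and $u(p)\to0$ as $p\to0$. By \eqref{eq:mid} and \eqref{eq:sym},
\[
1-u(Q(A^c))\le x_A\le u(P(A)).
\]
A concave function of a measure is submodular. So the right side is submodular in $A$, and the left side is supermodular. Both equal $0$ at $\emptyset$ and $1$ at $\cX$.

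The sandwich theorem gives a probability between these bounds on every finite algebra. By Tychonoff's theorem, there is a finitely additive probability $R$ between them on all Borel sets. It is countably additive, because $R(A_i)\le u(P(A_i))\to0$ whenever $A_i\downarrow\emptyset$. We have $R(A)\le u(P(A))$ and $R(A)\le u(Q(A))$ for all $A$. Applying these to $A$ and $A^c$, and using \eqref{eq:sym}, gives $\dd(P,R)\le s$ and $\dd(Q,R)\le s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phases}}
All lower bounds use the same observation. If adversaries for $\tau=0$ and $\tau=\ell$ produce laws at total variation less than $1/3$, then $w^*\ge\ell/2$. Part (iii) follows at once from Theorem~\ref{thm:boundary}(b).

\medskip\noindent\textbf{Part (i).} Choose $A$ with $|P(A)-Q(A)|>2\eta$. Label a window of length $\lceil C\log n\rceil$ according to whether its frequency of $A$ is closer to $P(A)$ or to $Q(A)$. For large $C$, the corrupted fraction is at most $\eta+c/C$ under either constraint, and Hoeffding's inequality bounds the error probability by $n^{-2}$. For the lower bound, an adversary for $\tau=0$ can replace the first $\lfloor\eta k_0\rfloor$ observations under \eqref{W}, or the first $\lfloor h\rfloor$ under \eqref{B}, by fresh draws from $P$.

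\medskip\noindent\textbf{Part (ii).} By Lemma~\ref{lem:gamma}, $\overline\Gamma(r)\le\TV+\sqrt{r/2}$ and $\sup\Gamma>2\eta$. Since also $\Gamma\le1$, we obtain $0<r_-\le r_+\le\beta^*<\infty$.

\emph{Upper bounds.} Fix $r$ and $\eta'$ with $\Gamma(r)>2\eta'$. Suppose that $k=\Theta(\log n)$ and that every block of length $k$ contains at most $\eta'k$ outliers. We claim that
\begin{equation}\label{eq:up}
w^*\le e^{(r+o(1))k}.
\end{equation}
Exchanging the roles of $P$ and $Q$ in the labeling rule if necessary, choose $f\in\cF$, $r'\le r$ and $x$ with
\[
L_P(f,r')<x-\eta',\qquad x+\eta'<L_Q(f,r').
\]
Mark a block if its observed average of $f$ is at least $x$.

A block with law $P$ can be marked only if its clean average is at least $x-\eta'$. By Chernoff's bound, this has probability at most $e^{-(r'+\epsilon_0)k}$ for some $\epsilon_0>0$. A block with law $Q$ is marked whenever its clean average is at least $x+\eta'$. Call the probability of that event $\pi$. Cram\'er's theorem \citep[Section 2.2]{DZ98} gives
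\[
\lim_{k\to\infty}\frac1k\log\pi=-\sup_{\lambda\ge0}\lambda\big(x+\eta'-\Psi_\lambda(Q,f)\big)\ge-r' .
\]
So for large $k$ the first probability is at most $\pi/4$.

Form windows of $m=\lceil24\pi^{-1}\log n\rceil$ blocks. Label a window $Q$ if at least $m\pi/2$ of its blocks are marked. The events about clean averages are independent across blocks. The multiplicative Chernoff bounds therefore give error probability at most $e^{-m\pi/12}\le n^{-2}$, for every adversary. This proves \eqref{eq:up}.

Under \eqref{W}, take $k=k_0$, $\eta'=\eta$ and let $r\downarrow r_+$. Under \eqref{B}, take any $r$ with $\Gamma(r)>2\eta$, any $\eta'\in(\eta,\Gamma(r)/2)$, and $k=\lceil h/(\eta'-\eta)\rceil$. Letting $\eta'\uparrow\Gamma(r)/2$ and optimizing over $r$ gives $w^*\le e^{(2\beta^*+o(1))h}$. In both cases $w^*\le n$ as well.

\emph{Lower bounds.} Suppose that $\dd_\beta<s<2\eta$ and $0<b<\beta$. For $\ell\le n$, take the first $\ell$ steps of the coupling in Theorem~\ref{thm:soft}. Define $Z_t$ to be the common value when $X_t=Y_t$. At successive disagreements, let $Z_t$ be alternately $X_t$ and $Y_t$. On any interval $I$, the sequence $Z$ differs from each of $X$ and $Y$ in at most $(M(I\cap[\ell])+1)/2$ places.

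The adversary for $\tau=\ell$ holds $X$ and draws $Y$ from its conditional law. The adversary for $\tau=0$ holds $Y$ and draws $X$. Both output $Z$ on $[\ell]$ and leave later observations alone, so their outputs have the same law. By Markov's inequality and a union bound over starting points and lengths, the probability that either violates the constraint is at most
\[
C\ell e^{-b(2\eta-s)k_0}\quad\text{under \eqref{W}},\qquad\qquad C\ell e^{-2bh}\quad\text{under \eqref{B}}.
\]
Whenever this tends to zero, $w^*\ge\ell/2$ for large $n$.

For \eqref{W}, fix $0<r<r'<r_-$. Since $\overline\Gamma(r')\le2\eta<\sup\overline\Gamma$, a supporting line of $\overline\Gamma$ at $r'$ has a positive slope $1/\beta$. Then $\dd_\beta+r'/\beta\le2\eta$. So $s$ and $b$ can be chosen with $b(2\eta-s)>r$. Take $\ell=\min\{n,\lfloor e^{rk_0}\rfloor\}$, and let $r\uparrow r_-$.

For \eqref{B}, fix $0<b'<b<\beta<\beta^*$. By the definition of $\beta^*$ and Lemma~\ref{lem:gamma},
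\[
\Gamma(r)-r/\beta\le\min\big\{\TV+\sqrt{r/2},\ \ 2\eta-r(1/\beta-1/\beta^*)\big\}.
\]
The supremum over $r$ of the right side is less than $2\eta$, so $\dd_\beta<2\eta$. Take $\ell=\min\{n,\lfloor e^{2b'h}\rfloor\}$, and let $b'\uparrow\beta^*$. \qed

\section{Examples}
\textbf{A change of support.} If $P(A)=0<Q(A)$, then $\lambda\to\infty$ in \eqref{eq:d} gives $\dd=1$. No law $R$ has the same null sets as both $P$ and $Q$, so $\rad=1$ as well. Thus any nonzero shift of a uniform law is detectable for every $\eta<1/2$, with unknown laws, once the segments are long enough. Its total variation distance can be arbitrarily small.

\textbf{Rare events.} For Bernoulli laws with parameters $p$ and $2p$, we have $\TV=p$. Taking $e^\lambda=1+1/p$ gives
\[
\dd\ge\frac{\log(3/2)}{\log(1+1/p)} .
\]
At $p=10^{-4}$ the total variation criterion requires $\eta<0.005\%$. With known laws and long enough segments, the change remains detectable at $\eta=2\%$.

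\textbf{Gaussian shifts.} Let $P_\theta=N(\theta,1)$, let $f\in\cF$, and let $R\propto e^{\lambda f}P_\theta$. Then $\mathrm{KL}(R\|P_\theta)\le\lambda^2/8$, and
\[
\big|\partial_\theta\log P_\theta e^{\lambda f}\big|=|\EE_RX-\theta|\le\sqrt{2\,\mathrm{KL}(R\|P_\theta)}\le|\lambda|/2 .
\]
Hence $\dd(P_0,P_\theta)\le|\theta|/2$, while $\TV\sim|\theta|/\sqrt{2\pi}$ as $\theta\to0$. Here the window constraint helps little. A causal adversary hides every shift smaller than $4\eta$ once $k_0\ge C\log\log n$.

\textbf{An exact exponent under \eqref{W}.} Let $P$ be the point mass at $0$, and let $Q$ be Bernoulli with parameter $q\in(0,2\eta)$. Then $\Gamma(r)=L_Q(\one_{\{1\}},r)$, which is concave. So $r_-=r_+=\mathrm{kl}(2\eta,q)$, the Bernoulli relative entropy, and $w^*=n^{\min\{1,\,c\,\mathrm{kl}(2\eta,q)\}+o(1)}$.

\section{Conclusion}
For independent inliers, the detection boundary under window-bounded contamination is $\dd=2\eta$ for known laws and $\rad=2\eta$ for unknown laws. This holds when $k_0\ge C\log\log n$ and the segments have length at least $e^{Ck_0}\log n$. The boundary is the same for causal adversaries and for adversaries who see all the data.

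Several questions remain open. We do not treat equality at the thresholds. Under \eqref{W}, our bounds on the localization exponent need not meet when $\Gamma$ is not concave. We also do not know whether causal adversaries alone force the exponents of the middle phase. Finally, detection in that phase relies on the large deviations of i.i.d.\ segments, and our boundary does not cover the martingale inliers allowed by \citet{BFL22}.

\end{document}
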